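\documentclass[12pt]{article}

\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\qv}[1]{\langle #1\rangle}
\newcommand{\eqd}{\overset{d}{=}}

\title{A direct proof of the multivariate strong invariance principle in Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Vats obtained a multivariate strong invariance principle, with an explicit rate, for Harris ergodic Markov chains under an $l$-step minorization. Their proof rests on a strong approximation theorem for dependent random vectors. We give a short proof of the full result that uses no earlier Gaussian approximation theorem, even for independent summands. Its main step is a coupling that does for vector martingales the work that the Skorokhod embedding does in one dimension. The proof allows any initial distribution and a singular asymptotic covariance matrix.
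\end{abstract}

\section{Introduction}
\label{sec:intro}

An estimate produced by Markov chain Monte Carlo (MCMC) needs a standard error, and the usual estimators of that error are justified by comparing the simulation output with a Brownian path. A strong invariance principle (SIP) makes the comparison precise. This paper shows that the multivariate SIP of \citet{BV} follows in a few steps from textbook martingale theory.

Let $S_n$ be the partial sums of a sequence of random vectors in $\R^d$. An SIP with mean $m$, covariance $\Sigma$ and rate $\kappa$ says that the sequence can be placed on one probability space with a standard $d$-dimensional Wiener process $W$ in such a way that
\[
\Vert S_n-nm-\Sigma^{1/2}W(n)\Vert=\bigO(\kappa(n))\qquad\text{almost surely.}
\]

For $d=1$ there is a simple method. \citet{Strassen} embeds a martingale in a Wiener process and applies a strong law to the embedding times. This gives rates down to $n^{1/4}$, up to logarithms, and it extends to dependent sequences by martingale approximation \citep{Gordin,Wu}. Faster rates need harder constructions, such as that of \citet{KMT}.

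For $d>1$ such an embedding does not exist in general \citep{MP}, and the known results take much more work. \citet{Einmahl} treats independent vectors. \citet{LL} obtain the rate $n^{1/r}$ for functions of independent and identically distributed (iid) variables with $r\in(2,4)$ moments and a nonsingular asymptotic covariance. \citet{CDM} come within logarithms of this rate for a class of vector martingales with $r\le3$. Recently \citet{LW} reached all $r>2$ for functions of iid variables, with a version for random clocks, by a multiscale recursion built on a strong approximation for independent vectors.

For Markov chains, \citet{CC} obtain explicit univariate rates from iid regeneration tours, and \citet{JHCN} apply them to MCMC under a $1$-step minorization. \citet{BV} reach the same rates for vectors under an $l$-step minorization, where the tours are only one-dependent. They write the tours as functions of iid variables and apply the theorem of \citet{LL}. They then change time, using a renewal estimate and a bound on Brownian increments. \citet{LQ} follow this route for cyclic samplers, and \citet{PYZ} study the dependence on the dimension.

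We return instead to Strassen's plan and replace only the embedding. Let $M$ be a continuous vector martingale whose quadratic variation $\qv{M}_n$ stays below a deterministic increasing sequence of matrices $V_n$. Add to $M_n$ a Gaussian error with the missing covariance $V_n-\qv{M}_n$. The sum is exactly $N(0,V_n)$, and these sums, for different $n$, can be linked into a single Gaussian random walk (Lemma~\ref{lm:coupling}). The distance from $M_n$ to the walk is just the added error. The SIP thus reduces to one strong law for $\qv{M}$, which also takes care of the random tour lengths. The proof needs no blocking scheme, no rate in the central limit theorem and no representation of the tours as a stationary function of iid variables.

The ingredients have earlier sources. Realizing a random variable as the endpoint of a Brownian martingale is a device of \citet{Bass}. The work closest in spirit to ours is that of \citet{EMZ}, who derive multivariate central limit theorems from the concentration of the quadratic variation of such martingales. Padding a martingale to make its variance deterministic at one fixed time is a standard step \citep[see, e.g.,][]{CMU}. The linking step follows the construction of intertwined Markov chains by \citet{DF}. What we add is their combination in Lemma~\ref{lm:coupling}, which we have not seen elsewhere, and its application to the tours.

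Section~\ref{sec:theory} states the results and Section~\ref{sec:practical} recalls their use in variance estimation. Appendices~\ref{app:pre} and~\ref{app:main} contain the whole proof of the main theorem. Appendix~\ref{app:erg} verifies its hypotheses for polynomially and geometrically ergodic chains.

\section{Definitions and main result}
\label{sec:theory}

\subsection{Markov chains and wide-sense regeneration}
\label{sec:regen}

Let $\{X_t\}_{t\ge1}$ be a $\pi$-Harris ergodic Markov chain on $\mathcal X$ with kernel $P$. We write $\E_F$ and $\Pr_F$ when $X_1\sim F$. The norm $\Vert\cdot\Vert$ is the Euclidean norm for vectors and the operator norm for matrices, and $\preceq$ is the positive semidefinite order. Suppose that
\begin{equation}
\label{eq:tv}
\sup_A|P^n(x,A)-\pi(A)|\le K(x)\rho(n),\qquad \E_\pi[K(X)]<\infty .
\end{equation}
The chain is then called polynomially ergodic of order $\xi$ if $\rho(n)=n^{-\xi}$, and geometrically ergodic if $\rho$ decays exponentially. Only Lemma~\ref{lm:tau} and Theorem~\ref{thm:erg} assume \eqref{eq:tv}.

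Harris ergodicity provides an integer $l\ge1$, a function $h:\mathcal X\to[0,1]$ and a probability measure $Q$ such that
\begin{equation}
\label{eq:mino}
P^l(x,\cdot)\ge h(x)Q(\cdot)\quad\text{for all }x,\qquad a:=\E_\pi[h(X)]>0 .
\end{equation}
Integrating against $\pi$, as in \citet{HJPR}, gives
\begin{equation}
\label{eq:Qpi}
Q\le\pi/a .
\end{equation}

The split chain is generated as follows. At each time $i=1,l+1,2l+1,\dots$, toss a coin with success probability $h(X_i)$. Draw $X_{i+l}$ from $Q$ after a success, and from the normalized remainder of $P^l(X_i,\cdot)$ after a failure. Fill in the intermediate states from their conditional law given $X_i$ and $X_{i+l}$. If the $k$th success occurs at time $i$, put $T_k=i+l-1$, so that $X_{T_k+1}$ is the fresh draw from $Q$. With $T_0=0$, the $k$th tour is $(X_{T_{k-1}+1},\dots,X_{T_k})$ and its length is $\tau_k=T_k-T_{k-1}$.

The main proof uses only the following standard properties of the tours, which hold for every initial distribution (\citealp{Glynn}; \citealp[Section 17.3]{MT}).
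\begin{enumerate}
\item[(R1)] Every $T_k$ is finite almost surely. For $k\ge2$, tours $k,k+1,\dots$ have the joint law that tours $1,2,\dots$ have when $X_1\sim Q$.
\item[(R2)] Tours $1,\dots,k$ are independent of tours $k+2,k+3,\dots$.
\end{enumerate}

Let $f:\mathcal X\to\R^d$ be $\pi$-integrable, and put
\[
Z_k=\sum_{t=T_{k-1}+1}^{T_k}f(X_t),\qquad \mu=\E_Q[\tau_1],\qquad \eta=\E_Q[Z_1],\qquad \bar Z_k=Z_k-\tau_k\frac{\eta}{\mu}.
\]

\subsection{Main result}
\label{sec:main}

Let
\[
\Sigma_Z=\E_Q\big[\bar Z_1\bar Z_1^\top+\bar Z_1\bar Z_2^\top+\bar Z_2\bar Z_1^\top\big].
\]
The case $F=\pi$ of the following statement is Theorem~1 of \citet{BV}.

\begin{theorem}
\label{thm:main}
Let $\{X_t\}_{t\ge1}$ be a $\pi$-Harris ergodic Markov chain satisfying \eqref{eq:mino}, with any initial distribution. Assume that
\begin{enumerate}[(a)]
\item $\E_Q[\tau_1^p]<\infty$ for some $p>1$;
\item for some $\delta>0$, and for $F=\pi$ or $F=Q$,
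\[
\E_F\bigg[\bigg(\sum_{t=1}^{\tau_1}\Big\Vert f(X_t)-\frac{\eta}{\mu}\Big\Vert\bigg)^{2+\delta}\bigg]<\infty .
\]
\end{enumerate}
Put $\beta=\max\{1/(2+\delta),\,1/(2p),\,1/4\}$. Then an extension of the probability space carries a standard $d$-dimensional Wiener process $W$ such that, almost surely,
\begin{equation}
\label{eq:sip}
\bigg\Vert\sum_{t=1}^nf(X_t)-n\E_\pi[f(X)]-\frac{\Sigma_Z^{1/2}}{\sqrt\mu}W(n)\bigg\Vert=\bigO(n^\beta\log n).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The matrix $\Sigma_Z$ may be singular. The proof also has room to spare in the logarithm. Taking $v_n=n^{2\beta}\log^c(n+1)$ in it, with $2\beta<c<1$, gives the rate $n^\beta(\log n)^{(1+c)/2}$.
\end{remark}

\begin{remark}
\citet{BV} call the time $i$ of a successful toss the regeneration time, and treat the tours as stationary under $Q$. For $l>1$, stationarity requires ending the tour at $i+l-1$, as we do. This does not strengthen their hypotheses. For (a) that is clear. For (b), put $\bar P(x,\cdot)=P^l(x,\cdot)-h(x)Q$. Iterating $\pi=aQ+\pi\bar P$ gives $\sum_{j\ge0}Q\bar P^j\le\pi/a$. Hence, under $Q$, the law of the last $l$ states of the first tour is at most $1/a$ times the stationary law of $(X_1,\dots,X_l)$. If (b) holds under $\pi$ for the sum stopped at $i$, then $\E_\pi\Vert f(X)\Vert^{2+\delta}<\infty$, so the $l-1$ extra terms have $2+\delta$ moments under $Q$. Together with \eqref{eq:Qpi}, this gives (b) for $F=Q$.
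\end{remark}

The hypotheses can be checked from a rate of convergence. Results like the next lemma are known; see \citet{Samur} and \citet[Lemma 4]{LQ}. Appendix~\ref{app:erg} includes a short proof.

\begin{lemma}
\label{lm:tau}
If the chain is polynomially ergodic of order $\xi>1$, then $\E_Q[\tau_1^p]<\infty$ for $0<p<\xi+1$.
\end{lemma}

With it we also recover Theorem~2 of \citet{BV}.

\begin{theorem}
\label{thm:erg}
Let $\{X_t\}_{t\ge1}$ be $\pi$-Harris ergodic, and let $\E_\pi\Vert f(X)\Vert^{2+\delta+\delta^*}<\infty$ for some $\delta,\delta^*>0$. Suppose that the chain is geometrically ergodic, or polynomially ergodic of order $\xi>(2+\delta)(1+(2+\delta)/\delta^*)$. Then \eqref{eq:sip} holds with $\beta=\max\{1/(2+\delta),1/4\}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:erg}.
\end{proof}

\section{Application to MCMC variance estimation}
\label{sec:practical}

By \eqref{eq:sip}, the Monte Carlo average of $f$ has asymptotic covariance $\Sigma_Z/\mu$. The batch means estimator of this matrix cuts the run into batches of length $b_n$ and multiplies the sample covariance of the batch averages by $b_n$. The SIP rate enters the strong consistency theorem of \citet{VFJ} through the requirement $\kappa(n)^2\log(n)/b_n\to0$. For $b_n=\lfloor n^\nu\rfloor$, Theorem~\ref{thm:erg} meets this requirement when $\nu>\max\{2/(2+\delta),1/2\}$. This is the range of batch sizes found by \citet{BV}.

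\appendix

\section{Some preliminary results}
\label{app:pre}

We use the following textbook facts.

\medskip\noindent
\emph{Transfer} \citep[Theorem 6.10]{Kallenberg}. Let $(A,D)$ be a random pair with $D$ in a Polish space. If $\tilde A\eqd A$ and $\vartheta$ is a uniform variable independent of $\tilde A$, then some measurable function $\tilde D$ of $(\tilde A,\vartheta)$ satisfies $(\tilde A,\tilde D)\eqd(A,D)$. In other words, one can sample from a conditional law.

\medskip\noindent
\emph{Strong law} \citep[Theorem 2.18]{HH}. Let $1<q\le2$, let $v_k>0$ be increasing with $\sum_kv_k^{-q}<\infty$, and let $\{C_k\}$ be bounded in $L^q$. If the $C_k$ are martingale differences, then $\sum_{j\le k}C_j=o(v_k)$ almost surely. Without the martingale assumption we still have $C_k=o(v_k)$ almost surely, since $\sum_k\Vert C_k/v_k\Vert^q$ has finite mean.

\medskip\noindent
\emph{Continuous martingales} \citep[Chapters IV and V]{RY}. Every martingale in the completed filtration of a Brownian motion has a continuous version. Let $M$ be a continuous local martingale in $\R^d$ with quadratic variation matrix $\qv{M}$. Then $M$ is constant on every interval where $\qv{M}$ is constant, and $\exp(\ii\theta^\top M_t+\frac12\theta^\top\qv{M}_t\theta)$ is a local martingale for each $\theta\in\R^d$. If $M$ is a martingale and $q\ge1$, the Burkholder--Davis--Gundy and Doob inequalities give
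\begin{equation}
\label{eq:bdg}
\E\Vert\qv{M}_t-\qv{M}_s\Vert^q\le c_{q,d}\,\E\Vert M_t-M_s\Vert^{2q}.
\end{equation}

\medskip
The next lemma is our substitute for the Skorokhod embedding.

\begin{lemma}
\label{lm:coupling}
Let $M$ be a continuous local martingale in $\R^d$ with $M_0=0$, and let $0=N_0\le N_1\le\cdots$ be finite stopping times. Let $\Sigma\succeq0$ and $0=v_0<v_1<\cdots$ be deterministic. Suppose that, almost surely,
\[
\Vert\qv{M}_{N_n}-n\Sigma\Vert\le v_n\qquad\text{for all large }n .
\]
Then an extension of the probability space carries a standard $d$-dimensional Wiener process $W$ such that, almost surely,
\[
\Vert M_{N_n}-\Sigma^{1/2}W(n)\Vert=\bigO\big(\sqrt{v_n\log n}\big).
\]
\end{lemma}

\begin{proof}
Put $V_n=n\Sigma+v_nI$.

\medskip\noindent
\emph{Step 1: keep the quadratic variation below $V_n$.} Define
\[
M'=\int H\,dM,\qquad H_t=\sum_{n\ge1}\mathbf 1\{N_{n-1}<t\le N_n,\ \qv{M}_t\preceq V_n\}.
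\]
Fix $n$, and let $s$ be the last time in $[0,N_n]$ at which $\qv{M}_s\preceq V_n$. Since $V_j\preceq V_n$ for $j\le n$, the process $H$ vanishes on $(s,N_n]$. Hence $\qv{M'}_{N_n}=\qv{M'}_s\preceq\qv{M}_s\preceq V_n$. By hypothesis, $H=1$ on $(N_{n-1},N_n]$ for all large $n$. So $M_{N_n}-M'_{N_n}$ and $\qv{M}_{N_n}-\qv{M'}_{N_n}$ are eventually constant in $n$. Replacing $M$ by $M'$, it is enough to prove the conclusion when, almost surely,
\begin{equation}
\label{eq:Lambda}
\Lambda_n:=V_n-\qv{M}_{N_n}\succeq0\quad\text{for all }n,\qquad \Vert\Lambda_n\Vert=\bigO(v_n).
\end{equation}

\medskip\noindent
\emph{Step 2: add the missing covariance.} Let $\zeta\sim N(0,I)$ be independent of everything else, and put
\[
\Gamma_n=M_{N_n}+\Lambda_n^{1/2}\zeta,\qquad U_n=(M_{N_j},\Lambda_j)_{0\le j\le n}.
\]
Fix $\theta\in\R^d$ and let $\mathcal E_t=\exp(\ii\theta^\top M_t+\frac12\theta^\top\qv{M}_t\theta)$. Integrating out $\zeta$ gives
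\[
\E[e^{\ii\theta^\top\Gamma_n}\mid U_n]=e^{-\theta^\top V_n\theta/2}\,\mathcal E_{N_n}.
\]
By \eqref{eq:Lambda}, the local martingale $\mathcal E$ is bounded by a constant on $[0,N_n]$. Optional stopping gives $\E[\mathcal E_{N_n}\mid U_{n-1}]=\mathcal E_{N_{n-1}}$, and therefore
\begin{equation}
\label{eq:step}
\E[e^{\ii\theta^\top\Gamma_n}\mid U_{n-1}]
=e^{-\theta^\top(V_n-V_{n-1})\theta/2}\;\E[e^{\ii\theta^\top\Gamma_{n-1}}\mid U_{n-1}].
\end{equation}
That is, given $U_{n-1}$, the vector $\Gamma_n$ is distributed as $\Gamma_{n-1}$ plus an independent $N(0,V_n-V_{n-1})$ vector.

\medskip\noindent
\emph{Step 3: link the different times.} On another space, take standard $d$-dimensional Wiener processes $W,W'$ and uniform variables $\vartheta_1,\vartheta_2,\dots$, all independent. The walk
\[
G_n=\Sigma^{1/2}W(n)+W'(v_n)
\]
has independent $N(0,V_n-V_{n-1})$ increments. We construct $\tilde U_n$, extending $\tilde U_{n-1}$ and depending only on $(G_j,\vartheta_j)_{1\le j\le n}$, such that
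\begin{equation}
\label{eq:link}
(\tilde U_n,G_n)\eqd(U_n,\Gamma_n).
\end{equation}
For $n=0$ all these variables are zero. Suppose that $\tilde U_{n-1}$ has been constructed. The increment $G_n-G_{n-1}$ is independent of $(\tilde U_{n-1},G_{n-1})$, so \eqref{eq:step} gives $(\tilde U_{n-1},G_n)\eqd(U_{n-1},\Gamma_n)$. Transfer, using $\vartheta_n$, now supplies the last entry of $\tilde U_n$ so that \eqref{eq:link} holds.

The whole sequence $\{\tilde U_n\}$ has the law of $\{U_n\}$. One more transfer therefore places $(W,W')$ on an extension of the original space, with $(U_n,G_n)\eqd(U_n,\Gamma_n)$ for every $n$.

\medskip\noindent
\emph{Step 4: bound the error.} By this equality in law, for $n\ge2$,
\[
\Pr\big(\Vert G_n-M_{N_n}\Vert^2>4d\,\Vert\Lambda_n\Vert\log n\big)\le\Pr\big(\Vert\zeta\Vert^2>4d\log n\big)\le2d\,n^{-2}.
\]
Likewise $\Pr(\Vert W'(v_n)\Vert^2>4d\,v_n\log n)\le2d\,n^{-2}$. By the Borel--Cantelli lemma and \eqref{eq:Lambda}, both $G_n-M_{N_n}$ and $G_n-\Sigma^{1/2}W(n)$ are $\bigO(\sqrt{v_n\log n})$ almost surely.
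\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
All order bounds below hold almost surely. Put
\[
\Sigma=\frac{\Sigma_Z}{\mu},\qquad q=\frac1{2\beta}=\min\Big\{1+\frac\delta2,\,p,\,2\Big\},\qquad v_n=n^{2\beta}\log(n+1).
\]
Then $1<q\le2$ and $\sum_{n\ge1}v_n^{-q}<\infty$. Let $L_k$ be the sum of $\Vert f(X_t)-\eta/\mu\Vert$ over the $k$th tour. We discard the first tour sum by setting $Y_1=0$ and $Y_k=\bar Z_k$ for $k\ge2$. By \eqref{eq:Qpi}, hypothesis (b) holds with $F=Q$ in either case. So by (R1), $\E[Y_k]=0$, and the variables $\tau_k$ and $L_k^2$, $k\ge2$, are bounded in $L^q$. Also $\Vert Y_k\Vert\le L_k$.

\medskip\noindent
\emph{Step 1: a continuous martingale.} Let $B$ be a real Brownian motion with completed filtration $\{\F_t\}$. By transfer, generate a copy of the sequence $\{(Y_k,\tau_k)\}$ one pair at a time, the $k$th pair being a function of the earlier pairs and of $B_k-B_{k-1}$. We work with this copy until Step 4. The conditional law of the later pairs given $\F_k$ depends only on the first $k$ pairs. Hence, by (R2),
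\begin{equation}
\label{eq:indep}
\{(Y_j,\tau_j)\}_{j\ge k+2}\ \text{ is independent of }\F_k,\qquad k\ge0 .
\end{equation}
Define
\[
u_k=\E[Y_{k+1}\mid\F_k],\qquad M_k=Y_1+\dots+Y_k+u_k,
\]
so that $M_0=u_0=0$. By \eqref{eq:indep}, $\E[Y_k+u_k\mid\F_{k-1}]=u_{k-1}$. Thus $\{M_k\}$ is a martingale. Its increments and the $u_k$ are bounded in $L^{2q}$. Extend it to a continuous martingale by setting $M_t=\E[M_k\mid\F_t]$ for $t\le k$. The moment bounds also give
\begin{equation}
\label{eq:small}
\tau_k=o(v_k),\qquad \Vert u_k\Vert^2=o(v_k).
\end{equation}

\medskip\noindent
\emph{Step 2: its quadratic variation.} Let $A_k=\qv{M}_k-\qv{M}_{k-1}$. Then
\begin{align*}
\E[A_k\mid\F_{k-1}]&=\Var(Y_k+u_k\mid\F_{k-1})\\
&=\E\big[Y_kY_k^\top+Y_kY_{k+1}^\top+Y_{k+1}Y_k^\top+u_ku_k^\top\mid\F_{k-1}\big]-u_{k-1}u_{k-1}^\top .
\end{align*}
Consider the $\F_k$-measurable matrices
\[
C_k=A_k-\tau_k\Sigma-u_ku_k^\top+u_{k-1}u_{k-1}^\top .
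\]
For $k\ge2$ they are bounded in $L^q$, by \eqref{eq:bdg}. Moreover, by \eqref{eq:indep} and (R1),
\[
\E[C_k\mid\F_{k-2}]=\E\big[Y_kY_k^\top+Y_kY_{k+1}^\top+Y_{k+1}Y_k^\top-\tau_k\Sigma\big]=\Sigma_Z-\mu\Sigma=0 .
\]
So $C_2,C_4,\dots$ and $C_3,C_5,\dots$ are two sequences of martingale differences. The strong law for each of them, together with \eqref{eq:small}, gives
\begin{equation}
\label{eq:qv}
\qv{M}_k-T_k\Sigma=\sum_{j=1}^kC_j+u_ku_k^\top=o(v_k).
\end{equation}

\medskip\noindent
\emph{Step 3: the coupling.} Let $N_n=\min\{k\ge0:T_k\ge n\}$. These are stopping times, with $N_n\le n$ and $N_n\to\infty$. For $n\ge1$ we have $0\le T_{N_n}-n\le\tau_{N_n}$. Hence \eqref{eq:small} and \eqref{eq:qv} give
\[
\qv{M}_{N_n}-n\Sigma=o(v_n).
\]
In particular $\Sigma=\lim_n\qv{M}_{N_n}/n\succeq0$, so Lemma~\ref{lm:coupling} applies. Since $\Vert u_{N_n}\Vert=o(\sqrt{v_n})$, it gives a Wiener process $W$ with
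\begin{equation}
\label{eq:tours}
\bigg\Vert\sum_{k=1}^{N_n}Y_k-\Sigma^{1/2}W(n)\bigg\Vert=\bigO\big(\sqrt{v_n\log n}\big)=\bigO(n^\beta\log n).
\end{equation}

\medskip\noindent
\emph{Step 4: back to the chain.} Statement \eqref{eq:tours} involves only $W$ and the pairs $(Y_k,\tau_k)$. By transfer, it holds on an extension of the space that carries the split chain. There $L_k^2=o(v_k)$, so
\[
\bigg\Vert\sum_{t=1}^n\Big(f(X_t)-\frac\eta\mu\Big)-\sum_{k=1}^{N_n}Y_k\bigg\Vert\le L_1+L_{N_n}=o(\sqrt{v_n}).
\]
This proves \eqref{eq:sip} with $\eta/\mu$ in place of $\E_\pi[f(X)]$. Dividing by $n$ shows that $n^{-1}\sum_{t\le n}f(X_t)\to\eta/\mu$. By the ergodic theorem, $\eta/\mu=\E_\pi[f(X)]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:erg}}
\label{app:erg}

\begin{proof}[Proof of Lemma~\ref{lm:tau}]
Start the chain from $Q$. Let $\alpha_j=\Pr_Q(\tau_1>jl)$, the probability that the first $j$ tosses fail. Let $w_j$ be the probability that the $j$th toss succeeds, with $w_0=1$. For $j\ge1$ we have $w_j=\E_Q[h(X_{(j-1)l+1})]$, so \eqref{eq:tv} and \eqref{eq:Qpi} give $e_j:=|w_j-a|=\bigO(j^{-\xi})$.

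Decomposing according to the last success among the first $n$ tosses gives $\sum_{j=0}^n\alpha_jw_{n-j}=1$. Let $n\to\infty$. Fatou's lemma shows that $\sum_j\alpha_j<\infty$, and dominated convergence then shows that $a\sum_j\alpha_j=1$. Subtracting the two identities,
\[
a\sum_{j>n}\alpha_j=\sum_{j=0}^n\alpha_j(w_{n-j}-a)\le\sum_{j=0}^n\alpha_je_{n-j}.
\]
For $\gamma\ge0$, multiply by $(n+1)^\gamma$, use $n+1\le(j+1)(n-j+1)$, and sum over $n\ge0$:
\[
\frac a{\gamma+1}\sum_jj^{\gamma+1}\alpha_j\le\bigg(\sum_j(j+1)^\gamma\alpha_j\bigg)\bigg(\sum_j(j+1)^\gamma e_j\bigg).
\]
The last factor is finite when $\gamma<\xi-1$. For such $\gamma$, finiteness of $\sum_jj^\gamma\alpha_j$ therefore implies finiteness of $\sum_jj^{\gamma+1}\alpha_j$. Starting from $\gamma=0$, we get $\sum_jj^\gamma\alpha_j<\infty$ for $0\le\gamma\le1$, and then inductively for $0\le\gamma<\xi$. This is equivalent to the claim.
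\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
A geometrically ergodic chain is polynomially ergodic of every order, so it is enough to treat the polynomial case. Put $r=2+\delta$, $s=r+\delta^*$ and $g=1+\Vert f\Vert$. The condition on $\xi$ reads $\xi(1/r-1/s)>1$. By \eqref{eq:Qpi}, $\E_Q[g(X_t)^s]\le\E_\pi[g(X)^s]/a<\infty$ for all $t$. By Lemma~\ref{lm:tau} and Markov's inequality, $\Pr_Q(\tau_1\ge t)=\bigO(t^{-\xi})$. We now apply the inequalities of Minkowski and H\"older, as \citet{BV} do:
\[
\bigg(\E_Q\bigg[\Big(\sum_{t=1}^{\tau_1}g(X_t)\Big)^r\bigg]\bigg)^{1/r}
\le\sum_{t\ge1}\big(\E_Q[g(X_t)^s]\big)^{1/s}\,{\Pr}_Q(\tau_1\ge t)^{1/r-1/s}<\infty .
\]
So $\eta$ is finite, hypothesis (a) of Theorem~\ref{thm:main} holds with $p=r$, and hypothesis (b) holds with $F=Q$. That theorem gives \eqref{eq:sip} with $\beta=\max\{1/r,1/4\}$.
\end{proof}

\end{document}
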